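# Lookup Tables Suffice: A Short Proof of Universality for G-RepsNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality is the basic guarantee that an equivariant architecture has not traded away expressivity for symmetry. Basu et al. (2024) state this guarantee for G-RepsNets with scalar or vector outputs and the groups $O(d)$ and $O(1,d)$. Their argument combines the First Fundamental Theorem of invariant theory, an expansion theorem for equivariant maps, and the universal approximation theorem for MLPs. We give a proof that uses none of the three. On nondegenerate inputs with a common Gram matrix, an invariant function is constant and an equivariant function is a fixed linear combination of the inputs. A network therefore only has to store finitely many such answers and interpolate between them, which three explicit ReLU layers can do. The same argument covers both groups and both output types. We also show that the Lorentz vector statement can fail on a measure-zero set of degenerate inputs, and determine exactly when it holds there.

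## 1 Introduction

Many equivariant networks compute invariant scalars from their vector features, process the scalars freely, and use the results to rescale the vectors. Examples include vector neurons (Deng et al., 2021), geometric vector perceptrons (Jing et al., 2021a,b), and the G-RepsNets of Basu et al. (2024). The main theoretical result of Basu et al., their Thms. 1 and 2, is that G-RepsNets approximate invariant scalar and equivariant vector functions of $n$ vectors, for $O(d)$ and $O(1,d)$.

Their proof starts from a global formula for the target,

$$h(X)=\sum_{t=1}^n f_t\big(\langle X_i,X_k\rangle_{i,k=1}^n\big)\,X_t, \tag{1}$$

taken from Villar et al. (2021), and fits the coefficients with MLPs. However, the coefficients can be unbounded on a compact set even when $h$ is continuous (§5.1). The usual remedy is to replace $h$ by an equivariant polynomial, which requires group averaging and polynomial invariant theory.

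We avoid global formulas. We choose constant coefficients at one input, observe that they remain nearly correct at all inputs with a nearby Gram matrix, and keep finitely many such choices in a table. Nothing has to be chosen continuously. Our contributions are as follows.

1. We prove both universality theorems from linear algebra and compactness. The network has two G-RepsNet layers and explicit weights. The entire proof is in §A.
2. We cover both standard meanings of approximation: uniform for continuous targets, and in measure for measurable ones.
3. Separately from the main proof, we settle the Lorentz vector case on degenerate inputs. Uniform approximation holds there for all differentiable targets but fails for some continuous ones.

## 2 Related Works

**Polynomial methods** Yarotsky (2022) proves universality for compact groups by approximating with polynomials, averaging over the group, and expanding in generators. For $O(d)$ the generators come from Weyl (1946) and Villar et al. (2021, Prop. 4). Dym et al. (2024) obtain density from that proposition, and the survey of Xuan (2026) describes the same route. Our proof has no polynomial approximation or integration, so the noncompactness of $O(1,d)$ is no obstacle.

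**Separation and frames** For scalar targets, one can factor $h$ continuously through invariants that separate orbits and then apply an MLP approximation theorem (Dym & Gortler, 2022). Jing et al. (2021a,b) treat scalar and vector targets for $O(3)$, assuming that three designated inputs are linearly independent. We need no continuous factorization and no independence.

**Partitions of unity** Gluing approximations that are valid on single fibers is the classical idea behind the Stone–Weierstrass theorem for modules (Nachbin, 1967; Machado & Prolla, 1977). Yarotsky (2017) uses partitions of unity in ReLU networks, and our telescoping formula is a ReLU analogue of the one in Rudin (1987, Thm. 2.13). Our geometric lemma combines the easy case of Witt's extension theorem, the sign flip of Villar et al. (2021, Lem. 3), and a standard passage to the closure of an orbit. These devices are known. Our observation is that the gluing is itself a G-RepsNet, so no further theorem is needed.

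**Noncompact groups** Lawrence & Harris (2023) exhibit an $SL(2,\mathbb R)$-equivariant function that equivariant polynomials with invariant coefficients cannot approximate. Our example in §5.2 is an obstruction of the same kind for Lorentz vectors.

## 3 Groups and Gram Matrices

Let $V$ be $\mathbb R^d$ with the Euclidean product, or $\mathbb R^{1+d}$ with the Minkowski product $\langle u,v\rangle=-u_0v_0+u_1v_1+\dots+u_dv_d$. Let $G=O(d)$ or $O(1,d)$ be its isometry group. Errors are measured in the ordinary coordinate length $|\cdot|$.

An **input** is a tuple $X=(X_1,\dots,X_n)\in V^n$. We write $Xc=\sum_i c_iX_i$ for $c\in\mathbb R^n$. A function $h:V^n\to\mathbb R$ is **invariant** if $h(gX)=h(X)$ for all $g\in G$, and $h:V^n\to V$ is **equivariant** if $h(gX)=gh(X)$.

We write $X\sim A$ when $\langle X_i,X_k\rangle=\langle A_i,A_k\rangle$ for all $i,k$, and call the equivalence classes **fibers**. By bilinearity,

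$$X\sim A\quad\Longrightarrow\quad \langle Xa,Xb\rangle=\langle Aa,Ab\rangle\quad\text{for all }a,b\in\mathbb R^n. \tag{2}$$

A vector $v$ is **null** if $\langle v,v\rangle=0$. A subspace $W$ is **nondegenerate** if $W\cap W^\perp=0$, in which case $V=W\oplus W^\perp$. If two nondegenerate subspaces are isometric, their orthogonal complements have the same signature by Sylvester's law of inertia, and so are also isometric. For $O(d)$ this is just a dimension count.

An input is **nondegenerate** if its span is. *For $O(d)$, every input is nondegenerate.* For $O(1,d)$, Lebesgue-almost every input is. Indeed, it suffices that the Gram determinant of the first $\min(n,d+1)$ vectors be nonzero, and this determinant is a nonzero polynomial.

## 4 Lookup Architecture

We use the following operations from Basu et al. (2024, §4):

- linear combinations of vector ($T_1$) channels;
- conversion of a vector $H$ to the scalar ($T_0$) channel $\|H\|$;
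- MLPs on scalar channels;
- the gate $(y,H)\mapsto yH/\operatorname{inv}(H)$, which mixes a scalar with a vector.

Here $\|H\|$ is the signed square root of $\langle H,H\rangle$. Using $\langle H,H\rangle$ itself, as the polarization step of Basu et al. does, changes nothing below. They use both the **normalized gate**, with $\operatorname{inv}(H)=\|H\|$, and the **plain gate**, with $\operatorname{inv}(H)=1$ (their §E.1). We treat both, and read the normalized gate as $0$ when $\|H\|=0$.

Our network forms pair sums (§4.1), converts them to scalars (§4.2), and uses the scalars to read a table (§4.3). Its guarantees are stated in §4.4.

### 4.1 Input Features

As in Basu et al., the first layer is linear. It outputs $X_i+X_k$ for all $i\le k$. These channels include $2X_i$, so the second layer can form any combination $Xc$.

### 4.2 Tensor Conversion

The second layer takes norms and obtains the continuous **key**

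$$q(X)=\big(\|X_i+X_k\|\big)_{i\le k}.$$

By polarization, $q(X)=q(A)$ if and only if $X\sim A$.

### 4.3 Neural Processing

Given stored inputs $A^1,\dots,A^J$ and radii $\delta_1,\dots,\delta_J>0$, the scalar branch maps a key $z$ to

$$\rho_j=\Big(2-\frac{|z-q(A^j)|_1}{\delta_j}\Big)_+,\qquad \tau_j=(1-\rho_1-\dots-\rho_j)_+,\qquad \lambda_j=\tau_{j-1}-\tau_j. \tag{3}$$

Here $t_+=\max(t,0)$, $|\cdot|_1$ is the $\ell^1$ norm, and $\tau_0=1$. Since $|t|=t_++(-t)_+$, the map $z\mapsto(\lambda_j(z))_j$ is exactly a ReLU MLP with three hidden layers. The network outputs

$$N(X)=\sum_{j=1}^J\lambda_j(q(X))\,P_{A^j}(X). \tag{4}$$

The **table entry** $P_A$ will be a constant for scalar targets, and a combination of the input vectors for vector targets.

### 4.4 Properties

**Exactness on a fiber:** Symmetry makes one table entry correct on a whole fiber.

**Lemma 1.** *Let $X\sim A$.*

*(a) If $X$ and $A$ are nondegenerate and $h$ is invariant, then $h(X)=h(A)$.*

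*(b) If $X$ and $A$ are nondegenerate and $h$ is equivariant, then $h(X)=Xc_A$. Here $c_A$ is any vector for which $Ac_A$ is the orthogonal projection of $h(A)$ onto $\operatorname{span}A$.*

*(c) If $h$ is invariant and continuous, then $h(X)=h(A)$, whether or not the inputs are degenerate.*

Compactness then makes finitely many entries sufficient.

**Lemma 2.** *Let $h$ be a scalar or vector function on a compact set $K\subset V^n$. For each $A\in K$, let $P_A$ be a function on $K$ such that $h-P_A$ is zero and continuous at every $X\in K$ with $X\sim A$. Then, for every $\varepsilon>0$, some function $N$ of the form (4) satisfies $|h-N|<\varepsilon$ on $K$.*

**Universality:** Basu et al. leave the mode of approximation implicit and refer to Hornik et al. (1989). That paper approximates continuous functions uniformly on compact sets and measurable functions in measure, so we prove both versions. For scalar targets, the idea is to apply Lem. 2 with $P_A=h(A)$. All proofs are in §A.

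**Theorem 1.** *Let $G$ be $O(d)$ or $O(1,d)$, let $h:V^n\to\mathbb R$ be invariant, and let $K\subset V^n$ be compact. Assume either that $h$ is continuous, or that $h|_K$ is continuous and $K$ consists of nondegenerate inputs. Then, for every $\varepsilon>0$, a two-layer G-RepsNet $N$ satisfies $|h-N|<\varepsilon$ on $K$.*

For vector targets we take $P_A(X)=Xc_A$ instead.

**Theorem 2.** *Let $G$ be $O(d)$ or $O(1,d)$, and let $h:V^n\to V$ be equivariant. Let $K$ be a compact set of nondegenerate inputs (for $O(d)$, any compact set) such that $h|_K$ is continuous. Then, for every $\varepsilon>0$ and either gate, a two-layer G-RepsNet $N$ satisfies $|h-N|<\varepsilon$ on $K$.*

Because only $h|_K$ needs to be continuous, discontinuous targets are covered too.

**Corollary 1.** *Let $h$ be any Borel measurable invariant scalar or equivariant vector function. Let $\mu$ be a Borel probability measure under which almost every input is nondegenerate. This includes every $\mu$ for $O(d)$, and every $\mu$ with a density for $O(1,d)$. Then, for every $\varepsilon>0$, a two-layer G-RepsNet $N$ satisfies $\mu\{|h-N|\ge\varepsilon\}<\varepsilon$.*

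Without nondegeneracy, the Lorentz cases of Thm. 2 and Cor. 1 are false, as §5.2 shows.

## 5 Comparisons and Applications

### 5.1 Comparison with Earlier Proofs

**Coefficients can blow up:** Take $G=O(2)$ and $n=2$. Put

$$u=\langle X_1,X_1\rangle X_2-\langle X_1,X_2\rangle X_1,\qquad h=u/\sqrt{|u|},$$

with $h=0$ when $u=0$. This function is continuous and equivariant. At $X_1=(1,0)$ and $X_2=(1,s)$ with $s>0$, its only expansion in the inputs is $h=(X_2-X_1)/\sqrt s$.

Thus the functions $\|X_t\|f_t$, which Basu et al. fit with MLPs, are unbounded as $s\to0$ and cannot be fitted uniformly. Even granting (1), the uniform theorem needs a further argument. Our proof is unaffected, since it uses only finitely many of the vectors $c_A$.

**Ingredients:** The polynomial route is the simplest earlier proof we know that handles all continuous $O(d)$-equivariant targets on all compact sets. Tab. 1 compares the three arguments.

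*Table 1: Results used for uniform approximation of vector targets.*

| Proof | Results used | Scope |
|---|---|---|
| Basu et al. | First Fundamental Theorem; expansion (1); MLP universality | Needs regular coefficients in (1) |
| Polynomial route | Weierstrass approximation; Haar averaging; polynomial First Fundamental Theorem; polynomial form of (1); MLP universality | $O(d)$ |
| This paper | Orthogonal complements; compactness | $O(d)$ and $O(1,d)$, as in Thm. 2 |

### 5.2 Degenerate Lorentz Inputs

For continuous targets, Thms. 1 and 2 leave open only Lorentz vector outputs on compact sets containing degenerate inputs. The next result, proved in §B, settles this case. It allows G-RepsNets of any depth and tensor order, with either gate.

**Theorem 3.** *Let $G=O(1,d)$, let $h:V^n\to V$ be continuous and equivariant, and let $K\subset V^n$ be compact.*

*(a) The function $h$ is a uniform limit of G-RepsNets on $K$ if and only if, for each fiber $F$, there is a $c\in\mathbb R^n$ with $h(X)=Xc$ on $F\cap K$.*

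*(b) This condition holds for every $K$ if $h$ is differentiable.*

*(c) For every $d\ge1$ and $n\ge d+1$, it fails for some $h$ and a four-point set $K$.*

By (a), every continuous target that has an expansion (1), however irregular its coefficients, is approximable on every compact set. This includes every continuous target to which the original argument applies.

By (c), some continuous Lorentz-equivariant maps have no expansion (1). The assertion that the coefficients can be taken to depend only on inner products (Villar et al., 2021, Prop. 8; Gong et al., 2022, Prop. 3.1) therefore needs an extra hypothesis. The polynomial statement of Villar et al. is unaffected.

## 6 Conclusion

The universality of G-RepsNets follows from two facts: symmetry fixes the form of the target on each fiber, and a ReLU network can interpolate between fibers. The resulting proof treats scalar and vector outputs, and Euclidean and Lorentz symmetry, in the same way. Like the original, it gives no bound on the width needed for a given accuracy.

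## References

Basu, S., Lohit, S., and Brand, M. G-RepsNet: A fast and general construction of equivariant networks for arbitrary matrix groups. arXiv:2402.15413, 2024. A later version appeared in *TMLR*, 2025. Our comparisons refer to the 2024 version.

Deng, C., Litany, O., Duan, Y., Poulenard, A., Tagliasacchi, A., and Guibas, L. Vector neurons: A general framework for SO(3)-equivariant networks. *ICCV*, 2021.

Dym, N. and Gortler, S. J. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

Dym, N., Lawrence, H., and Siegel, J. W. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077, 2024.

Gong, S., et al. An efficient Lorentz equivariant graph neural network for jet tagging. *JHEP* 07, 030, 2022.

Hornik, K., Stinchcombe, M., and White, H. Multilayer feedforward networks are universal approximators. *Neural Networks* 2, 1989.

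Jing, B., Eismann, S., Suriana, P., Townshend, R. J. L., and Dror, R. Learning from protein structure with geometric vector perceptrons. *ICLR*, 2021a.

Jing, B., Eismann, S., Soni, P. N., and Dror, R. Equivariant graph neural networks for 3D macromolecular structure. arXiv:2106.03843, 2021b.

Lawrence, H. and Harris, M. T. Learning polynomial problems with $SL(2,\mathbb R)$-equivariance. arXiv:2312.02146, 2023.

Machado, S. and Prolla, J. B. Concerning the bounded case of the Bernstein–Nachbin approximation problem. *J. Math. Soc. Japan* 29, 1977.

Nachbin, L. *Elements of Approximation Theory*. Van Nostrand, 1967.

Rudin, W. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

Villar, S., Hogg, D. W., Storey-Fisher, K., Yao, W., and Blum-Smith, B. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.

Weyl, H. *The Classical Groups*. Princeton University Press, 1946.

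Xuan, M. Implementing equivariant neural networks: A survey of representations, operators, and readouts. arXiv:2612.19084, 2026.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

Yarotsky, D. Universal approximations of invariant maps by neural networks. *Constructive Approximation* 55, 2022.

## A On the Universality of the Lookup Architecture

**Proof of Lem. 1.** Suppose first that $X$ and $A$ are nondegenerate. If $Aa=0$, then $Xa$ is orthogonal to $\operatorname{span}X$ by (2), so $Xa=0$. The converse holds by symmetry. Hence $\iota(Aa)=Xa$ is a well-defined isometry from $\operatorname{span}A$ onto $\operatorname{span}X$.

Choose an isometry $\kappa$ between the orthogonal complements. Both maps $g_\pm=\iota\oplus(\pm\kappa)$ lie in $G$ and send $A$ to $X$. This proves (a). For (b), the two copies of $\kappa$ cancel:

$$h(X)=\tfrac12\big(g_+h(A)+g_-h(A)\big)=\iota(Ac_A)=Xc_A.$$

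Part (c) goes beyond (a) only for $O(1,d)$. If $X$ is degenerate, some null vector $e=(e_0,\vec e\,)\ne0$ is orthogonal to every $X_i$. The vector $e'=(-e_0,\vec e\,)$ is also null, and $\langle e,e'\rangle>0$. So $V=\mathbb Re\oplus\mathbb Re'\oplus E$ with $E=\{e,e'\}^\perp$. The space $E$ is Euclidean, being orthogonal to the time axis $\mathbb R(e-e')$.

Since $X_i\perp e$, we have $X_i=t_ie+X_i^\circ$ with $X_i^\circ\in E$. Then $X^\circ$ is nondegenerate and $X^\circ\sim X$. For $s>0$, let $g_s\in G$ scale $e$ by $s$, scale $e'$ by $1/s$, and fix $E$. Then

$$g_sX=X^\circ+s(X-X^\circ). \tag{5}$$

Letting $s\to0$ gives $h(X)=h(X^\circ)$. Do the same for $A$ if it is degenerate, and apply (a). ∎

**Proof of Lem. 2.** For each $A\in K$ there is a $\delta_A>0$ such that, for $X\in K$,

$$|q(X)-q(A)|_1<2\delta_A\quad\Longrightarrow\quad|h(X)-P_A(X)|<\varepsilon. \tag{6}$$

Otherwise, some sequence in $K$ would have errors at least $\varepsilon$ and keys tending to $q(A)$. A subsequence would converge to a point of $K$ in the fiber of $A$. But $h-P_A$ is zero and continuous there, a contradiction.

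Finitely many of the open sets $\{X:|q(X)-q(A)|_1<\delta_A\}$ cover $K$. Use the corresponding inputs $A^j$ and radii $\delta_j=\delta_{A^j}$ in (3), and evaluate at $z=q(X)$ with $X\in K$.

Some $\rho_j$ exceeds $1$, so $1=\tau_0\ge\tau_1\ge\dots\ge\tau_J=0$. The $\lambda_j$ are therefore nonnegative and sum to $1$. If $\lambda_j>0$, then $\rho_j>0$, so (6) applies to $A^j$. Hence

$$|h(X)-N(X)|\le\sum_j\lambda_j\,|h(X)-P_{A^j}(X)|<\varepsilon.\qquad∎$$

**Proof of Thm. 1.** By Lem. 1(c) or 1(a), Lem. 2 applies with $P_A=h(A)$. The constants $h(A^j)$ are absorbed into the output weights of the MLP, so (4) is a G-RepsNet. ∎

**Proof of Thm. 2.** By Lem. 1(b), Lem. 2 applies with $P_A(X)=Xc_A$. The second layer computes (4) by forming the channels $Xc_{A^j}$, applying plain gates with scalars $\lambda_j$, and summing.

For normalized gates, only the table entries change. If $A=0$, take $c_A=0$ and $P_A=0$. Otherwise, nondegeneracy gives a $b$ with $Ab$ non-null. After scaling $b$ by a large constant, $Ab'$ is also non-null, where $b'=c_A-b$. Take

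$$P_A(X)=\|Ab\|\,\frac{Xb}{\|Xb\|}+\|Ab'\|\,\frac{Xb'}{\|Xb'\|}.$$

By (2), at every $X\sim A$ this function is continuous and equals $Xc_A$, so Lem. 2 applies again. Each term of (4) is now a sum of two normalized gates whose scalars are constant multiples of $\lambda_j$. ∎

**Proof of Cor. 1.** Lusin's theorem states that, for a Borel probability measure on a Euclidean space and a Borel function $h$, every Borel set of full measure contains a compact set $K$ with $\mu(K)>1-\varepsilon$ and $h|_K$ continuous. Apply it to the nondegenerate inputs, which form the Borel set where $X$ and its Gram matrix have equal rank. Then apply Thm. 1 or Thm. 2 on $K$. ∎

## B Additional Results for the Lorentz Group

Nothing in this section is used in §A.

**Proof of Thm. 3(a).** Sufficiency is Lem. 2 with $P_A(X)=Xc$ and plain gates.

For necessity, fix a G-RepsNet and a fiber $F$. We claim that, on $F$, every scalar feature is constant and every tensor feature is a fixed linear combination of tensor products of the $X_i$ and the metric tensor. This holds for the inputs, and linear layers, residual sums, tensor products and scalar MLPs preserve it. The norm of such a tensor, or any other continuous invariant of it, is the restriction of a continuous invariant function of $X$. It is therefore constant on $F$ by Lem. 1(c). So conversions to scalars and gates also preserve the claim.

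In particular, a vector output has the form $Xc$ on $F$. The functions $X\mapsto Xc$ on $F\cap K$ form a finite-dimensional space, which is closed under uniform limits. ∎

**Proof of Thm. 3(b).** By Lem. 1(b), we need only consider a fiber $F$ that contains a degenerate input. The proof of Lem. 1 shows that $F$ also has nondegenerate members, that these form a single orbit, and that their spans are proper subspaces. Let $Z$ be one of them and put $W=\operatorname{span}Z$. Let $D_i:V\to V$ be the derivative of $h$ at $Z$ in its $i$th argument.

For non-null $v\in W^\perp$, the reflection along $v$ fixes $Z$ and hence commutes with $D_i$. Thus $D_iv\in\mathbb Rv$. Such $v$ are dense in $W^\perp$, so $D_i$ acts on $W^\perp$ as a scalar $c_i$. That is,

$$Dh(Z)[Y]=Yc\qquad\text{for }Y\in(W^\perp)^n. \tag{7}$$

Replacing $Z$ by $gZ$ conjugates $D_i$ by $g$, so $c$ depends only on $F$.

Take $w\in W$ and $0\ne v\in W^\perp$. The map $\xi(u)=\langle w,u\rangle v-\langle v,u\rangle w$ is skew-adjoint, so $\exp(t\xi)\in G$. It also sends $W$ into $W^\perp$. Differentiating $h(\exp(t\xi)Z)=\exp(t\xi)h(Z)$ at $t=0$ and using (7) gives $\xi(h(Z)-Zc)=0$. By Lem. 1(b), $h(Z)-Zc\in W$, so this says $\langle w,h(Z)-Zc\rangle=0$. As $w\in W$ was arbitrary, $h(Z)=Zc$.

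Finally, let $X\in F$ be degenerate. By (5), for $s>0$,

$$h\big(X^\circ+s(X-X^\circ)\big)=g_sh(X)=s\alpha+\beta+\gamma/s,$$

where $\alpha,\beta,\gamma$ are the components of $h(X)$ in $\mathbb Re$, $E$ and $\mathbb Re'$. Letting $s\to0$ gives $\gamma=0$ and $\beta=h(X^\circ)=X^\circ c$. The entries of $X-X^\circ$ are orthogonal to $\operatorname{span}X^\circ$, so differentiating at $s=0$ and using (7) gives $\alpha=(X-X^\circ)c$. Hence $h(X)=\alpha+\beta=Xc$. ∎

**Proof of Thm. 3(c).** Extra inputs can be ignored, so let $n=d+1$ and write $X=(x,y,w)$ with $w=(w_1,\dots,w_{d-1})$. Let $\Gamma$ be the Gram matrix of $w$. Put $\chi(w)=(1-2\|\Gamma-I\|_{\mathrm{op}})_+$, with $\chi=1$ if $d=1$.

When $\Gamma$ is positive definite, $(\operatorname{span}w)^\perp$ is a Lorentzian plane with two null lines $L_1,L_2$. Let $x_k,y_k\in L_k$ be the components of $x,y$ in $V=L_1\oplus L_2\oplus\operatorname{span}w$. Write $\operatorname{med}$ for the middle one of three collinear points, and define

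$$h(x,y,w)=\chi(w)\big(\operatorname{med}(0,x_1,y_1)+\operatorname{med}(0,x_2,y_2)\big).$$

Set $h=0$ when $\Gamma$ is not positive definite.

The formula does not depend on the order of the two lines. The lines vary continuously with $w$, and the closed support of $\chi$ lies in the open set where $\Gamma$ is positive definite, so $h$ is continuous. Isometries respect the decomposition and preserve medians, so $h$ is equivariant.

Fix an orthonormal $w$ and $0\ne e\in L_1$. The four inputs

$$(0,0,w),\qquad(e,0,w),\qquad(0,e,w),\qquad(e,e,w)$$

lie in one fiber, and $h$ takes the values $0,0,0,e$ on them. By the proof of (a), every G-RepsNet satisfies

$$N(0,0,w)-N(e,0,w)-N(0,e,w)+N(e,e,w)=0.$$

The same alternating sum for $h$ equals $e$. So every G-RepsNet has error at least $|e|/4$ at one of these four inputs. ∎
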